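\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pom}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotic Optimality Extends from Countable Classes\\ to All Finite POMDPs, for Every Discount Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend asymptotic optimality in general reinforcement learning to uncountable classes.
For every discount function and every countable class of stochastic environments, we construct one policy whose value converges in mean to the optimal value in that class and also in every finite partially observable Markov decision process (POMDP).
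The POMDPs may have any number of states and arbitrary real parameters, and they need not be ergodic or observable.
Almost sure convergence is achievable (1) on the whole union if the effective horizon is bounded and (2) on the POMDPs for every discount function.
On the union with an arbitrary discount function it is impossible.
\end{abstract}

\section{Introduction}

In general reinforcement learning the response of the environment may depend on the entire past.
The agent knows only a class of candidate environments and cannot restart the interaction.
A basic question is which classes allow \emph{asymptotic optimality}: the value of the agent's policy should approach the optimal value in every environment of the class.

Most answers concern countable classes.
Convergence in Ces\`aro average was obtained for deterministic environments in~\cite{LH11} and for stochastic ones in~\cite{Lat13}, under conditions on the horizon.
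The main theorem of Leike, Lattimore, Orseau, and Hutter~\cite[Thm.~4]{LLOH16} asserts that Thompson sampling converges in mean for every countable class and every discount function.
Cohen, Catt, and Hutter~\cite{CCH19} obtain almost sure convergence in countable classes when the horizon is bounded.
Kim and Lee~\cite{KL26} obtain almost sure $\eps$-optimality for a model-free agent under a grain-of-truth condition.

A countable class cannot contain even all Bernoulli bandits, and uncountable parameterized classes are left open in~\cite{LLOH16}.
There are results for compact classes under geometric discounting~\cite{SH12,LHS13}, in metrics that are uniform over histories.
Such metrics are restrictive: in the infinite-horizon total variation metric of~\cite{SH12}, any two distinct Bernoulli bandits are at distance one.
For POMDPs, Even-Dar, Kakade, and Mansour~\cite{EKM05} attain near-optimal average reward assuming connectedness, and spectral methods give regret bounds under rank and ergodicity assumptions~\cite{ALA16}.
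Guarantees on averages do not imply that the value converges.

Let $\Pom$ be the class of all finite POMDPs and let $\M$ be any countable class.
Our main result is that \emph{for every discount function, some policy is asymptotically optimal in mean in $\M\cup\Pom$}.
There is no exceptional set of parameters.
We also treat almost sure convergence:
\begin{center}
\begin{tabular}{llll}
class & discount function & convergence & result\\ \hline
$\M\cup\Pom$ & arbitrary & in mean & achievable (Theorem~\ref{thm:main})\\
$\M\cup\Pom$ & bounded horizon & almost sure & achievable (Theorem~\ref{thm:bounded})\\
$\M\cup\Pom$ & arbitrary & almost sure & impossible in general (Theorem~\ref{thm:impossible})\\
$\Pom$ & arbitrary & almost sure & achievable (Theorem~\ref{thm:pomdp})
\end{tabular}
\end{center}
The first row extends the guarantee stated in~\cite{LLOH16}, and the second extends that of~\cite{CCH19}.
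The first row rests on an extension theorem that is not specific to POMDPs (Theorem~\ref{thm:extension}).

Our policies are not Thompson sampling, and a change of algorithm is necessary.
Example~\ref{ex:ts} shows that \cite[Thm.~4]{LLOH16}, as stated, fails between resampling times.
We therefore do not use that theorem, and we prove the countable case along the way.

Several ideas come from earlier work.
Alternating between enumerated hypotheses and occasional exploration appears in~\cite{RH08,LH11}.
Weighing a countable set of hypotheses against a continuum goes back to Cover~\cite{Cov73}, whose test has an exceptional null set.
Our forgetting estimate adapts the exterior-square argument of~\cite{BFPP19} to controlled processes; see also~\cite{CL14}.
Our recovery lemma is related to the approximate resets of~\cite{EKM05}.
Discount functions are compared by summation by parts in~\cite{Hut06,LLOH16}.
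The impossibility proof uses a variant of a probabilistic automaton from~\cite{GO10}.

Notation is collected in Appendix~\ref{app:notation}, and the lemmas are proved in Appendix~\ref{app:proofs}.

\section{Preliminaries}

At time $t$ the agent takes an action $a_t\in\A$ and receives a percept $e_t\in\mathcal E$, which determines a reward $r_t\in[0,1]$.
Both alphabets are finite.
We write $\X:=\A\times\mathcal E$, call $x_t:=a_te_t$ a \emph{cycle}, and let $h_t:=x_1\ldots x_{t-1}$ be the history before time $t$.
A \emph{policy} maps histories to distributions over actions.
An \emph{environment} maps a history and an action to a distribution over percepts.
For a word $y\in\X^*$, let $\pi(y)$ and $\nu(y)$ be the products of the action and percept probabilities along $y$, respectively.
If $\nu(h)>0$, then $\PP^\pi_\nu(\cdot\mid h)$ is the law obtained by starting at $h$ and following $\pi$, and $\nu(y\mid h):=\nu(hy)/\nu(h)$.
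We identify $\nu$ with the function $y\mapsto\nu(y)$ and give environments the topology of pointwise convergence.

A \emph{discount function} is a summable sequence $\gamma_t\ge0$.
Put $\Gamma_t:=\sum_{k\ge t}\gamma_k$.
We assume $\Gamma_t>0$ for all $t$, since otherwise all values are eventually zero by convention.
The horizon is \emph{bounded} if $\sup_t\Gamma_{t+H}/\Gamma_t\to0$ as $H\to\infty$.
The return, the values, and the gap are
\[
R_t:=\frac1{\Gamma_t}\sum_{k\ge t}\gamma_kr_k,\qquad
V^\pi_\nu(h_t):=\EE^\pi_\nu[R_t\mid h_t],\qquad
V^*_\nu:=\sup_\pi V^\pi_\nu,\qquad
g^\pi_\nu:=V^*_\nu-V^\pi_\nu .
\]
Some policy $\pi^*_\nu$ attains $V^*_\nu$ at all histories~\cite{LH14}.

\begin{definition}[Asymptotic Optimality]
A policy $\pi$ is \emph{asymptotically optimal in mean} in a class if $\EE^\pi_\mu[g^\pi_\mu(h_t)]\to0$ for every $\mu$ in the class.
It is \emph{strongly asymptotically optimal} if $g^\pi_\mu(h_t)\to0$ holds $\PP^\pi_\mu$-almost surely for every such $\mu$.
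\end{definition}

\begin{definition}[Finite POMDP]
A \emph{model} consists of a finite set $S$, a probability row vector $b_1$ on $S$, and nonnegative $S\times S$ matrices $(M_x)_{x\in\X}$ such that $\sum_eM_{ae}$ is row-stochastic for each $a$.
The entry $M_{ae}(s,s')$ is the probability of percept $e$ and next state $s'$, given state $s$ and action $a$.
The model defines the environment $\mu(y):=b_1M_y\one$, where $M_y$ is the product of the matrices along $y$.
The class of all such environments is $\Pom$.
\end{definition}

We use Azuma's inequality and standard martingale results~\cite{Dur10}.
Among them is \emph{Hunt's lemma}: if $Y_t\to0$ almost surely and the $Y_t$ are uniformly bounded, then $\EE[Y_t\mid\F_t]\to0$ almost surely for every filtration $(\F_t)$.

\section{Asymptotic Optimality Extends Beyond Countable Classes}

Throughout, $\M$ is a nonempty countable class of environments.

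\subsection{Asymptotic Optimality in Mean}

\begin{theorem}[Countable Classes Together with All Finite POMDPs]\label{thm:main}
For every discount function there is a policy $\pi$ such that
\[
\EE^\pi_\mu\big[V^*_\mu(h_t)-V^\pi_\mu(h_t)\big]\to0\qquad\text{for all }\mu\in\M\cup\Pom .
\]
\end{theorem}

The difficulty is that a member of $\M$ may imitate a POMDP for arbitrarily long and then depart from it at a few decisive times.
The agent cannot expect to find out which of the two classes it is in.
We handle this for any class that has a suitable topology and a policy that overcomes a bad start.

\begin{definition}[Resilience]
A policy $\sigma$ is \emph{resilient} in $\mu$ if
\[
\sup\big\{\EE^\sigma_\mu[g^\sigma_\mu(h_t)\mid h]\;:\;|h|\le t/4,\ \mu(h)>0\big\}\to0\quad\text{as }t\to\infty .
\]
\end{definition}

The rate may depend on $\mu$ in any way. Note that $\pi^*_\nu$ is resilient in $\nu$.

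\begin{theorem}[Extension Theorem]\label{thm:extension}
Fix a discount function.
Let $\N$ be a countable union of compact classes, and let $\sigma$ be resilient in every member of $\N$.
Then some policy is asymptotically optimal in mean in $\M\cup\N$.
\end{theorem}

It is convenient to work with \emph{strategies}, which may toss private coins with finitely many outcomes per step.
The \emph{record} is the sequence of cycles and coin outcomes, and $\F_t$ is generated by the record before time $t$.
Every strategy has an equivalent policy $\pi$: let $\pi(y)$ be the probability that the strategy produces the actions of $y$ when fed the percepts of $y$.

In environment $\mu$, put $\Delta_t:=V^*_\mu(h_t)-R_t$.
A strategy is \emph{good on an event $A$} if $\EE[\Delta_t1_A]\to0$, and \emph{good} if it is good on the whole space.
The latter says precisely that the expected gap of the equivalent policy tends to zero.
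We have $\EE[\Delta_t\mid\F_t]\in[0,1]$ and
\[
\big|\EE[\Delta_t1_A]-\EE\big[\EE[\Delta_t\mid\F_t]1_A\big]\big|\le\EE\big|1_A-\PP(A\mid\F_t)\big|\to0 .
\]
Hence goodness passes to subevents and, by dominated convergence, to countable unions.
Also, goodness on $A$ depends only on the law of the history restricted to $A$.
So when strategies are run in succession, we may check goodness separately for each strategy that runs forever and each history at which it starts.

The next lemma provides a way to try out $\sigma$.
In $\N$ a trial rarely stops, and in $\M$ a trial that never stops is good.

\begin{lemma}[Trials]\label{lem:trial}
Let $\N$ and $\sigma$ be as in Theorem~\ref{thm:extension}.
For every history $h$ there are a strategy $\sigma_h$ starting at $h$ and a stopping time $\tau_h\le\infty$, at least one step after the start, such that
\begin{enumerate}[(a)]
\item $\sigma_h$ is good in every $\mu\in\N$ with $\mu(h)>0$;
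\item $\sigma_h$ is good on $\{\tau_h=\infty\}$ in every $\nu\in\M$ with $\nu(h)>0$;
\item $\sum_h\mu(h)\,\PP^{\sigma_h}_\mu(\tau_h<\infty\mid h)<\infty$ for every $\mu\in\N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Deferred to Appendix~\ref{app:proofs}.
\end{proof}

An \emph{$\N$-trial} consists of running $\sigma_h$ from the current history $h$ until $\tau_h$.
Any strategy reaches $h$ with probability at most $\mu(h)$.
By (c) and the Borel--Cantelli lemma, for any strategy that runs such trials,
\begin{equation}\label{eq:finite}
\text{in every $\mu\in\N$, almost surely only finitely many $\N$-trials stop.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:extension}]
\emph{The countable class.}
For each $\nu\in\M$, apply Lemma~\ref{lem:trial} to the class $\{\nu\}$ and the policy $\pi^*_\nu$.
Let $\rho_h$ be the strategy that starts at $h$ and runs these trials in succession, in an order that lists every $\nu$ infinitely often.
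Consider $\nu\in\M$ with $\nu(h)>0$.
Conditioning on $h$ costs only a factor $1/\nu(h)$ in the proof of~\eqref{eq:finite}, so almost surely some trial never stops.
By (b), $\rho_h$ is good in $\nu$.

\emph{Inserting $\N$-trials.}
Given a set of \emph{switching times}, consider the following strategy.
It begins with $\rho_h$ for the empty history $h$.
At each switching time it starts an $\N$-trial, unless one is already running.
When an $\N$-trial stops at a history $h$, it continues with $\rho_h$.

With finitely many switching times this strategy is good in every $\nu\in\M$.
Indeed, it eventually runs either one $\N$-trial forever, which is covered by (b), or some $\rho_h$ forever.
With infinitely many switching times it is good in every $\mu\in\N$, because by~\eqref{eq:finite} some $\N$-trial runs forever, and (a) applies.
It remains to choose infinitely many random switching times while preserving goodness in $\M$.

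\emph{Choosing the times.}
Fix positive weights $w(\nu)$ on $\M$ with sum one.
For a strategy $\rho$ let
\[
f(\rho,t):=\sum_{\nu\in\M}w(\nu)\,\EE^\rho_\nu[\Delta_t]\in[0,1].
\]
Then $\rho$ is good throughout $\M$ iff $f(\rho,t)\to0$.
If $\rho$ and $\rho'$ agree before time $u\ge t$, then
\begin{equation}\label{eq:agree}
|f(\rho,t)-f(\rho',t)|\le\Gamma_u/\Gamma_t .
\end{equation}

Let $\pi_0$ have no switching times.
Suppose $\pi_{k-1}$ has $k-1$ random switching times, all below a constant $T_0$.
Let $\pi_{k-1}[u]$ be the strategy with the additional switching time $u$; it is good throughout $\M$.
We can therefore choose successively $T_0<u_1<T_1<\dots<u_{2^k}<T_{2^k}$ with
\[
\Gamma_{u_i}\le2^{-k}\Gamma_{T_{i-1}}
\qquad\text{and}\qquad
f(\pi_{k-1}[u_i],t)\le2^{-k}\ \text{ for all }t\ge T_i .
\]
Let $\pi_k$ be $\pi_{k-1}[u_i]$, where $i$ is drawn uniformly and independently at time $u_1$.

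Fix $t$.
At most one index $i$ satisfies $T_{i-1}<t<T_i$.
For every other index, \eqref{eq:agree} or the choice of $T_i$ gives $f(\pi_{k-1}[u_i],t)\le f(\pi_{k-1},t)+2^{-k}$.
Thus
\[
f(\pi_k,t)\le f(\pi_{k-1},t)+2^{1-k}\qquad\text{for all }t .
\]
Let $\pi$ use the switching times of all stages.
By~\eqref{eq:agree}, $f(\pi,t)=\lim_jf(\pi_j,t)\le f(\pi_k,t)+2^{1-k}$ for every $k$.
Letting first $t\to\infty$ and then $k\to\infty$ shows that $\pi$ is good throughout $\M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The POMDPs with $k$ states are a continuous image of a compact parameter set, so $\Pom$ is a countable union of compact classes.
Theorem~\ref{thm:pomdp} below provides a policy that is resilient in all of $\Pom$.
Now apply Theorem~\ref{thm:extension}.
\end{proof}

The policy of~\cite{LLOH16} samples an environment from the posterior at time $t$.
It follows the sample's optimal policy for an episode of $\min\{k:\Gamma_{t+k}\le\eps_t\Gamma_t\}$ steps, where $\eps_t\downarrow0$, and then resamples.
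The next example shows why it cannot replace $\rho_h$ above.

\begin{example}[Thompson Sampling Between Resampling Times]\label{ex:ts}
Let $\gamma_t=2^{-t}$, so that the episodes are deterministic and their lengths tend to infinity.
Choose episode starts $u_2<u_3<\dots$ such that $u_i+i$ lies in the episode of $u_i$.
There are two actions $\alpha,\beta$ and two environments $\mu,\nu$ of positive prior weight.
Percepts consist of the reward only.
\begin{itemize}
\item At time $u_i$, action $\beta$ pays $1/2$. Action $\alpha$ pays a Bernoulli reward with mean $1/2+2^{-i}$ in $\mu$ and $1/2-2^{-i}$ in $\nu$.
\item At time $u_i+i$ the reward is $1/2$, unless $(a_{u_i},a_{u_i+i})=(\beta,\alpha)$. In that case it is $1$ in $\mu$ and $0$ in $\nu$.
\end{itemize}
All other rewards are zero.
In $\mu$ the unique optimal action at $u_i$ is $\alpha$, because $2^{-i}>2^{-i}/2$.
In $\nu$ the unique optimal pair is $(\beta,\beta)$.
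So Thompson sampling never plays $(\beta,\alpha)$, and the likelihood ratio of $\nu$ to $\mu$ is always at least $\prod_{i\ge2}(1-2^{1-i})/(1+2^{1-i})>0$.
The posterior of $\nu$ therefore stays above some $c>0$.
Whenever $\nu$ is sampled at $u_i$, the gap in $\mu$ at time $u_i+i$ is at least $1/4$.
Hence the expected gap is at least $c/4$ infinitely often.

The proof in~\cite{LLOH16} uses the posterior at the start of an episode as the law of the sample given a later history.
Here the intervening actions reveal the sample.
\end{example}

\subsection{Strong Asymptotic Optimality}

\begin{theorem}[Almost Sure Convergence for Bounded Horizons]\label{thm:bounded}
If the horizon is bounded, then some policy is strongly asymptotically optimal in $\M\cup\Pom$.
\end{theorem}
\begin{proof}
The proof uses the forecast of Section~\ref{sec:pomdp} and is given in Appendix~\ref{app:proofs}.
\end{proof}

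Without a condition on the discount function, Theorem~\ref{thm:main} cannot be strengthened in this way.

\begin{theorem}[Almost Sure Convergence is Impossible in General]\label{thm:impossible}
There are finite alphabets, a discount function, and a countable class $\M$ such that no policy is strongly asymptotically optimal in $\M\cup\Pom$.
\end{theorem}
\begin{proof}
For $\theta\in[1/4,3/4]$ we define $\mu_\theta\in\Pom$.
The percepts are the rewards $0,1/2,1$.
A state has a \emph{side} (left or right) and a \emph{status} (alive, dead, or locked).
A \emph{fresh} state is alive with a uniformly random side, and the initial state is fresh.
There are six actions.
\begin{itemize}
\item $\mathsf z$ replaces the state by a fresh one.
\item $\mathsf a$ kills an alive left state with probability $1-\theta$.
\item $\mathsf b$ kills an alive right state with probability $1/2$.
\item $\mathsf c$ locks an alive state and replaces a dead state by a fresh one.
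\item $\mathsf L$ and $\mathsf R$ guess the side and pay $1/2$ if correct.
\end{itemize}
The actions have no other effects, and all other rewards are zero.
After the action sequence $\mathsf z(\mathsf a^m\mathsf b^n\mathsf c)^N$, the probability of the left side tends to $\theta^m/(\theta^m+2^{-n})$ as $N\to\infty$, uniformly in $\theta$.

Let $\nu$ be the mixture of the $\mu_\theta$ with $\theta$ uniform.
If $\nu(h)>0$, the posterior of $\theta$ given $h$ has a density.
So there are $\theta_0$ and $\delta>0$ such that both $\{\theta\ge\theta_0+\delta\}$ and $\{\theta\le\theta_0-\delta\}$ have posterior mass at least $1/3$.
Take $m$ large, $2^{-n}$ within a factor two of $\theta_0^m$, and then $N$ large.
After the resulting action sequence, the left side has probability at least $0.9$ on the first set and at most $0.1$ on the second.
Call this sequence the \emph{probe} for $h$.
Appending copies of $\mathsf a$ preserves its property, and playing it leaves the posterior unchanged.

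Put $T_0:=0$.
Choose $T_k$ so large that the probes of all histories of length $T_{k-1}$ can be padded to length $T_k-T_{k-1}-1$, and pad them.
We say that \emph{probe $k$ is played} if the actions strictly between $T_{k-1}$ and $T_k$ form the probe for the preceding history.
Let $\gamma_{T_k}:=100^{-k}$ for $k\ge1$, and $\gamma_t:=0$ otherwise.
Let $\nu_j$ behave like $\nu$ until a probe $k\ge j$ is played, and pay $1$ forever from time $T_k$ on.
Put $\M:=\{\nu_1,\nu_2,\dots\}$.

Suppose $\pi$ is strongly asymptotically optimal in $\M\cup\Pom$.
The event $A_j$ that no probe $k\ge j$ is played has the same probability in $\nu$ and $\nu_j$.
On $A_j$ all rewards are at most $1/2$, so L\'evy's zero--one law gives $\limsup_tV^\pi_{\nu_j}(h_t)\le1/2$ almost surely on $A_j$.
But $V^*_{\nu_j}=1$ at the times $T_{k-1}+1$ with $k\ge j$.
Hence $A_j$ is null, and in $\nu$ almost surely infinitely many probes are played.

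When probe $k$ has been played, $\pi$ gives one of the two guesses probability at most $1/2$ at time $T_k$.
On a set of $\theta$ of posterior mass at least $1/3$, that guess is correct with probability at least $0.9$.
For these $\theta$ we have $V^*_{\mu_\theta}\ge0.99\cdot0.45$ and $V^\pi_{\mu_\theta}\le0.99\cdot0.25+0.01$, so the gap exceeds $0.1$.
Under the joint law of $\theta$ and the history, therefore, $\EE[g^\pi_{\mu_\theta}(h_t)\mid h_t]\ge1/30$ infinitely often, almost surely.
Yet $g^\pi_{\mu_\theta}(h_t)\to0$ almost surely by assumption, which contradicts Hunt's lemma.
\end{proof}

\section{Finite POMDPs}\label{sec:pomdp}

\subsection{Setup}

Fix a model of $\mu\in\Pom$.
For a \emph{belief} $b$, that is, a probability vector on $S$, write
\[
b[y]:=bM_y\one,\qquad b\cdot y:=bM_y/b[y]\quad\text{if }b[y]>0 .
\]
States are identified with point masses.
The hidden state at time $t$ is $S_t$, and its posterior is $b_t:=b_1\cdot h_t$.
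Expectation when following $\sigma$ from belief $b$ is denoted by $\EE^\sigma_b$.
On $\mathbb R^S$ define the seminorm
\[
\|z\|:=\sup_{\sigma,n}\sum_{y\in\X^n}\sigma(y)\,|zM_y\one|\le\|z\|_1 .
\]
For measurable $f:\X^\infty\to[0,1]$ and every $\sigma$ we have $|\EE^\sigma_bf-\EE^\sigma_{b'}f|\le\|b-b'\|$.

Draw an edge $s\to s'$ if some $M_x(s,s')$ is positive.
A \emph{closed class} is a strongly connected component that no edge leaves, and its states are \emph{recurrent}.
Each closed class splits into \emph{cyclic classes} according to its period.
We write $D+n$ for the cyclic class reached from the cyclic class $D$ in $n$ steps.

The influence of the initial state after a word $v$ is measured by
\[
J(v):=\max_{s,s'}s[v]\,s'[v]\,\|s\cdot v-s'\cdot v\| ,
\]
where terms with a zero factor are zero.
A pair $(s,v)$ is \emph{$\delta$-synchronizing} if $s$ is recurrent, $s[v]>0$, and $J(v)\le\delta\,s[v]^2$.
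For such a pair and any belief $b$ with $b(s)>0$,
\begin{equation}\label{eq:sync}
\|b\cdot v-s\cdot v\|\le\sum_{s'}\frac{b(s')s'[v]}{b(s)s[v]}\|s'\cdot v-s\cdot v\|\le\frac{\delta}{b(s)} .
\end{equation}

The agent uses the schedules
\[
\eta_t:=\frac1{\log(t+2)},\qquad\lambda_t:=\sqrt{\eta_t},\qquad
\ell_t:=\lceil\log\log(t+2)\rceil,\qquad n_t:=\big\lceil e^{\sqrt{\log t}}\big\rceil .
\]
Note that $n_t=t^{o(1)}$, while $n_t$ outgrows every power of $\log t$.
A policy is \emph{exploring} if $\pi(a\mid h_t)\ge\eta_t/|\A|$ for all $a$ and $h_t$.

An exploring policy can compute the following \emph{forecast} at time $t$.
\begin{enumerate}
\item Let $I_t$ be the set of integers in $[t/2,t-\ell_t]$. For $|y|\le\ell_t$ put
\[
\hat p_t(y):=\frac1{|I_t|}\sum_{i\in I_t}\chi_i(y),\qquad
\chi_i(y):=\frac{1\{x_i\ldots x_{i+|y|-1}=y\}}{\prod_{j=i}^{i+|y|-1}\pi(a_j\mid h_j)} .
\]
\item Let $\Theta_k$ be the set of models with at most $k$ states and all matrix entries in $\{0\}\cup[1/k,1]$.
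A model \emph{fits} if all entries of its initial vector are at least $1/n_t$ and its probability of each $y$ with $|y|\le\ell_t$ is within $t^{-1/3}$ of $\hat p_t(y)$.
Choose a fitting model in $\Theta_k$ with $k$ minimal.
\item Let $v_t$ be the last $n_t$ cycles of $h_t$. The forecast is the chosen model conditioned on $v_t$.
\end{enumerate}
If a step is undefined, the forecast is a fixed arbitrary environment.

\subsection{Optimality for Every Discount Function}

The forecast is reliable for only $n_t$ steps, whereas the effective horizon may be vastly longer.
The agent therefore plans with the damped weights
\[
\gamma^{(t)}_k:=\gamma_k\prod_{i=t}^{k-1}(1-\lambda_i),\qquad k\ge t .
\]
The policy $\pi_\Pom$ takes a uniformly random action with probability $\eta_t$.
Otherwise it takes the first action of a plan that maximizes the expectation of $\sum_{k=t}^{t+n_t-1}\gamma^{(t)}_kr_k$ under the forecast.

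\begin{theorem}[Strong Asymptotic Optimality in All Finite POMDPs]\label{thm:pomdp}
For every discount function, $\pi_\Pom$ is strongly asymptotically optimal in $\Pom$ and resilient in every $\mu\in\Pom$.
\end{theorem}

The proof combines two lemmas, in which constants may depend on the true model.

\begin{lemma}[Accuracy of the Forecast]\label{lem:forecast}
For every exploring policy $\pi$ there are events $G_t$ with $\PP^\pi_\mu(G_t^c\mid h)=O(t^{-2})$, uniformly over $|h|\le t/4$ with $\mu(h)>0$, such that for all large $t$ the following hold on $G_t$.
\begin{enumerate}[(a)]
\item Under every policy, the forecast and $\mu(\cdot\mid h_t)$ give laws of the next $n_t$ cycles within total variation distance $\eta_t$.
\item With $s:=S_{t-n_t}$, the pair $(s,v_t)$ is $t^{-4}$-synchronizing and $\|b_t-s\cdot v_t\|\le t^{-2}$.
\end{enumerate}
\end{lemma}

For measurable $f:\X^\infty\to[0,1]$ let
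\[
\phi^f_n(b):=\sup_\sigma\EE^\sigma_b[f(x_{n+1}x_{n+2}\ldots)]
\]
be the best expectation of $f$ after $n$ steps of preparation.
This function is $1$-Lipschitz for $\|\cdot\|$.
The second lemma says that from synchronized beliefs, a preparation of bounded length is nearly as good as any longer one.

\begin{lemma}[Recovery]\label{lem:recovery}
For every $\eps>0$ there are $\delta>0$ and $L\ge1$ such that the following holds for all $n\ge0$ and all $f$.
If $(s,v)$ and $(s',v')$ are $\delta$-synchronizing, and $s\cdot v$ and $s'\cdot v'$ are supported on the cyclic classes $D$ and $D+n$, then
\[
\phi^f_{L+n}(s\cdot v)\le\phi^f_L(s'\cdot v')+\eps .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:pomdp}]
Fix $\eps>0$, take $L$ from Lemma~\ref{lem:recovery}, and let $t$ exceed a sufficiently large constant depending on the model and on $\eps$.
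Fix $h_t$. Expectations refer to $\pi_\Pom$ and $\mu$ unless indicated otherwise.
Let $\tau$ be the first time $u\ge t$ at which either the conclusion of Lemma~\ref{lem:forecast}(a) or the statement
\begin{equation}\label{eq:compare}
\phi^f_{L+u-t}(b_t)\le\phi^f_L(b_u)+2\eps\quad\text{for all }f
\end{equation}
fails. Both are determined by $h_u$, so $\tau$ is a stopping time for the history.
If $S_t$ lies in the cyclic class $D$, then $S_u\in D+(u-t)$.
Thus the two lemmas give~\eqref{eq:compare} on $G_t\cap G_u$, and
\[
\{\tau<\infty\}\subseteq B_t:=\bigcup_{u\ge t}G_u^c .
\]

Let $m_u:=\sum_{k\ge u}\gamma^{(u)}_k$.
Summing $\gamma_u=m_u-(1-\lambda_u)m_{u+1}$ gives
\begin{equation}\label{eq:mass}
\Gamma_t=m_t+\sum_{u>t}\lambda_{u-1}m_u\ge\sum_{u\ge t}\lambda_um_u .
\end{equation}

\emph{Loss for the damped weights.}
Let $W_u$ be the optimal expectation of $\sum_{k\ge u}\gamma^{(u)}_kr_k$ given $h_u$.
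The agent's one-step loss is
\[
d_u:=W_u-\EE[\gamma_ur_u+(1-\lambda_u)W_{u+1}\mid h_u]\ge0 .
\]
For $t\le u<\tau$, exploration contributes at most $\eta_um_u$ to $d_u$, and the forecast error at most $2\eta_um_u$.
Truncating the plan contributes at most $(1-\lambda_{2u})^{n_u}\Gamma_u\le u^{-2}\Gamma_t$.
Since $\eta_u\le\lambda_t\lambda_u$, \eqref{eq:mass} yields
\begin{equation}\label{eq:loss}
\sum_{t\le u<\tau}d_u\le(3\lambda_t+2/t)\,\Gamma_t .
\end{equation}

\emph{Removing the damping.}
Define the numbers $r^*_k:=\EE^{\pi^*_\mu}_\mu[r_k\mid h_t]$ and the random variables
$Z_u:=\sum_{k\ge u}\gamma^{(u)}_kr^*_k-W_u$.
Then $Z_t\le0$ and $|Z_u|\le\Gamma_u$.
For $t<u<\tau$, apply~\eqref{eq:compare} to $f:=m_u^{-1}\sum_{k\ge u+L}\gamma^{(u)}_kr_k$, viewed as a function of the cycles from time $u+L$ on.
Its expectation under $\pi^*_\mu$ from $h_t$ is at most $\phi^f_{L+u-t}(b_t)$, and $m_u\phi^f_L(b_u)\le W_u$.
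Hence $Z_u\le2\eps m_u+\sum_{k=u}^{u+L-1}\gamma_k$, and by~\eqref{eq:mass},
\begin{equation}\label{eq:Z}
\sum_{t<u<\tau}\lambda_{u-1}Z_u\le(2\eps+L\lambda_t)\,\Gamma_t .
\end{equation}
By the definitions of $Z_u$ and $d_u$,
\[
\gamma_u\big(r^*_u-\EE[r_u\mid h_u]\big)=\EE[Z_u-(1-\lambda_u)Z_{u+1}\mid h_u]+d_u .
\]
We sum this identity over $t\le u<\tau$ and take expectations.
When $\tau>t$, the $Z$-terms add up to
\[
Z_t+\sum_{t<u<\tau}\lambda_{u-1}Z_u-(1-\lambda_{\tau-1})Z_\tau ,
\]
where the last term is absent if $\tau=\infty$.
(Dominated convergence applies, because $|Z_u|\le m_u$ and \eqref{eq:mass} bound the partial sums.)
If $\tau<\infty$, the last term and the rewards from time $\tau$ on each contribute at most $\Gamma_t$.
Using~\eqref{eq:loss} and~\eqref{eq:Z} and dividing by $\Gamma_t$, we obtain
\[
g^{\pi_\Pom}_\mu(h_t)\le2\eps+(L+3)\lambda_t+2/t+2\,\PP(B_t\mid h_t).
\]
By Lemma~\ref{lem:forecast}, $\PP(B_t\mid h)=O(1/t)$ uniformly over $|h|\le t/4$.
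As $\eps$ is arbitrary, this proves resilience.
Moreover, the events $B_t$ decrease to a null set, so $\PP(B_t\mid h_t)\to0$ almost surely by Hunt's lemma.
This proves strong asymptotic optimality.
\end{proof}

\section{Discussion}

Asymptotic optimality for arbitrary discount functions is not confined to countable classes.
For example, one policy is asymptotically optimal in mean in all computable environments and in all finite POMDPs with real parameters.
By Theorem~\ref{thm:extension}, any other countable union of compact classes can take the place of the POMDPs once it has a resilient policy.

Theorems~\ref{thm:main} and~\ref{thm:impossible} also separate two notions of learnability.
They exhibit a class and a discount function for which convergence in mean is achievable while no policy, even a stochastic one, converges almost surely.
The countable part of the class forces the agent to run infinitely many probes, and each probe creates a decision that depends on a real parameter more finely than the agent can know it.

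The guarantees have the usual limitation of asymptotic optimality: the agent is compared with the best policy from its current history, so falling into a trap is not penalized.
We prove no convergence rates and make no claim about computability.
It remains open whether the compactness assumption in Theorem~\ref{thm:extension} is needed, and exactly which unbounded horizons allow strong asymptotic optimality in $\M\cup\Pom$.

\begin{thebibliography}{LLOH16}
\bibitem[ALA16]{ALA16} K.~Azizzadenesheli, A.~Lazaric, and A.~Anandkumar. Reinforcement learning of POMDPs using spectral methods. In \emph{COLT}, 2016.
\bibitem[BCR98]{BCR98} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[BFPP19]{BFPP19} T.~Benoist, M.~Fraas, Y.~Pautrat, and C.~Pellegrini. Invariant measure for quantum trajectories. \emph{Probability Theory and Related Fields}, 2019.
\bibitem[CCH19]{CCH19} M.~K.~Cohen, E.~Catt, and M.~Hutter. A strongly asymptotically optimal agent in general environments. In \emph{IJCAI}, 2019.
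\bibitem[CL14]{CL14} P.~Collet and F.~Leonardi. Loss of memory of hidden Markov models and Lyapunov exponents. \emph{Annals of Applied Probability}, 2014.
\bibitem[Cov73]{Cov73} T.~M.~Cover. On determining the irrationality of the mean of a random variable. \emph{Annals of Statistics}, 1973.
\bibitem[Dur10]{Dur10} R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press, 4th edition, 2010.
\bibitem[EKM05]{EKM05} E.~Even-Dar, S.~M.~Kakade, and Y.~Mansour. Reinforcement learning in POMDPs without resets. In \emph{IJCAI}, 2005.
\bibitem[GO10]{GO10} H.~Gimbert and Y.~Oualhadj. Probabilistic automata on finite words: Decidable and undecidable problems. In \emph{ICALP}, 2010.
\bibitem[Hut06]{Hut06} M.~Hutter. General discounting versus average reward. In \emph{ALT}, 2006.
\bibitem[KL26]{KL26} Y.~Kim and J.~Lee. A model-free universal AI. arXiv:2602.23242, 2026.
\bibitem[Lat13]{Lat13} T.~Lattimore. \emph{Theory of General Reinforcement Learning}. PhD thesis, Australian National University, 2013.
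\bibitem[LH11]{LH11} T.~Lattimore and M.~Hutter. Asymptotically optimal agents. In \emph{ALT}, 2011.
\bibitem[LH14]{LH14} T.~Lattimore and M.~Hutter. General time consistent discounting. \emph{Theoretical Computer Science}, 2014.
\bibitem[LHS13]{LHS13} T.~Lattimore, M.~Hutter, and P.~Sunehag. The sample-complexity of general reinforcement learning. In \emph{ICML}, 2013.
\bibitem[LLOH16]{LLOH16} J.~Leike, T.~Lattimore, L.~Orseau, and M.~Hutter. Thompson sampling is asymptotically optimal in general environments. In \emph{UAI}, 2016. arXiv:1602.07905.
\bibitem[RH08]{RH08} D.~Ryabko and M.~Hutter. On the possibility of learning in reactive environments with arbitrary dependence. \emph{Theoretical Computer Science}, 2008.
\bibitem[SH12]{SH12} P.~Sunehag and M.~Hutter. Optimistic agents are asymptotically optimal. arXiv:1210.0077, 2012.
\end{thebibliography}

\appendix

\section{List of Notation}\label{app:notation}

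\begin{tabular}{ll}
$\X$, $x_t$, $h_t$ & set of cycles, cycle at time $t$, history before time $t$\\
$\M$, $\Pom$, $\N$ & a countable class, all finite POMDPs, a countable union of compact classes\\
$\gamma_t$, $\Gamma_t$, $\gamma^{(t)}_k$ & discount function, its tail sum, damped weights\\
$R_t$, $g^\pi_\mu$, $\Delta_t$ & return, gap $V^*_\mu-V^\pi_\mu$, realized loss $V^*_\mu(h_t)-R_t$\\
$\sigma_h$, $\tau_h$ & strategy and stopping time of a trial started at $h$\\
$S_t$, $b_t$, $M_y$ & hidden state, its posterior, matrix of the word $y$\\
$b[y]$, $b\cdot y$ & probability of the percepts of $y$ given its actions, updated belief\\
$\|\cdot\|$, $J$ & predictive seminorm, influence of the initial state\\
$\eta_t$, $\lambda_t$ & exploration rate, damping rate\\
$\ell_t$, $n_t$, $v_t$ & length of estimated words, window length, current window\\
$\chi_t(y)$ & importance-weighted indicator that $y$ begins at time $t$\\
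$\phi^f_n$ & best expectation of $f$ after $n$ steps of preparation
\end{tabular}

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
\emph{The strategy.}
Choose times $t_1:=|h|+1<t_2<\dots$ with $t_{j+1}\ge4t_j$ and $\Gamma_{t_{j+1}}\le\Gamma_{t_j}/j$.
Episode $j$ is the interval $[t_j,t_{j+1})$.
For any environment $\mu$ let
\[
\bar g^\mu_j:=\max_{t_{j+1}\le t<t_{j+2}}\EE^\sigma_\mu[g^\sigma_\mu(h_t)\mid h_{t_j}],
\]
with $\bar g^\mu_j:=0$ if $\mu(h_{t_j})=0$.
For $\mu\in\N$, resilience gives $\bar g^\mu_j\to0$ uniformly over histories.

Enumerate $\M\times\{1,1/2,1/3,\dots\}$ as $(\nu_i,\eps_i)_{i\ge1}$.
At the start of episode $j$, an index $i\le j$ is \emph{eligible} if no experiment is running and $\bar g^{\nu_i}_j>\eps_i$.
The strategy selects at most one index, and an index that is eligible for the $n$-th time is selected with probability $2^{-i}/n$.
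Outside experiments, $\sigma_h$ follows $\sigma$.

Selecting $i$ starts an \emph{$i$-experiment}, which occupies episodes $j$, $j+1$, and $j+2$.
Let $u$ be the first time attaining the maximum in $\bar g^{\nu_i}_j$, and draw a fair sign $\zeta$.
If $\zeta=-1$, follow $\sigma$ throughout.
If $\zeta=+1$, follow $\sigma$ before time $u$ and $\pi^*_{\nu_i}$ from time $u$ on.
The \emph{score} of the experiment is
\[
\frac{\zeta}{\Gamma_u}\sum_{u\le k<t_{j+3}}\gamma_kr_k\in[-1,1].
\]
Truncation at $t_{j+3}$ changes the return by at most $1/j$.
So in environment $\mu$ the mean of the score, given the record up to the selection, is within $1/j$ of
\[
\tfrac12\,\EE^\sigma_\mu\big[V^{\pi^*_{\nu_i}}_\mu(h_u)-V^\sigma_\mu(h_u)\;\big|\;h_{t_j}\big].
\]
This quantity is at most $\bar g^\mu_j/2$, and it exceeds $\eps_i/2$ if $\mu=\nu_i$.

Let $U$ be the event that, for some $i$, there are infinitely many $i$-experiments and their running average score has positive limit superior.
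This is a Borel set of records, defined without reference to the true environment.
Experiments do not overlap, so the centered scores of the $i$-experiments are bounded martingale differences, and their averages tend to zero almost surely.
This has two consequences.
\begin{enumerate}[(i)]
\item In every $\mu\in\N$, the event $U$ is null.
\item In every $\nu\in\M$, almost surely on $U^c$, each $i$ with $\nu_i=\nu$ has finitely many experiments.
Since $\sum_n2^{-i}/n=\infty$, the conditional Borel--Cantelli lemma shows that each such $i$ is eligible only finitely often.
\end{enumerate}

\emph{Goodness.}
Along every record, the selection probability of a fixed $i$ at episode $j$ tends to zero as $j\to\infty$, and it is at most $2^{-i}$.
By dominated convergence, the probability $p_j$ that some experiment overlaps episodes $j,j+1,j+2$ tends to zero in every environment.

Couple the run with one that follows $\sigma$ forever from time $t_j$.
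The two agree before $t_{j+3}$ except with probability at most $p_j$.
Let $A$ be any event and let $t$ lie in episode $j+1$.
Replacing $1_A$ by $\PP(A\mid\F_{t_j})$ and using the coupling gives
\begin{equation}\label{eq:couple}
\EE[\Delta_t1_A]\le\EE[\bar g^\mu_j1_A]+2p_j+1/j+\EE\big|1_A-\PP(A\mid\F_{t_j})\big|
\end{equation}
in environment $\mu$.
The last three terms tend to zero, and the limit inferior of the left side is always nonnegative.
Taking $A$ to be the whole space proves (a).
In $\nu\in\M$, statement (ii) and $p_j\to0$ imply $\bar g^\nu_j1_{U^c}\to0$ in probability.
By~\eqref{eq:couple}, $\sigma_h$ is good on $U^c$ in $\nu$.

\emph{The stopping time.}
Write $\N=\bigcup_{k\ge0}K_k$ with $K_0\subseteq K_1\subseteq\dots$ compact.
The records extending $h$ form a countable product of finite sets.
Let $Q$ be a finite measure on this space that mixes, with positive weights, the laws of $\sigma_h$ in all $\nu\in\M$ with $\nu(h)>0$.
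By inner regularity there are closed sets $U_1,U_2,\ldots\subseteq U$ whose union covers $U$ up to a $Q$-null set.
Let $U_{m,n}$ be the set of records that agree with some element of $U_m$ during the first $n$ steps of the trial.
Since $U_m$ is closed, $U_{m,n}\downarrow U_m$ as $n\to\infty$.

The function
\[
\mu\mapsto\mu(h)\,\PP^{\sigma_h}_\mu(U_{m,n}\mid h),
\]
read as zero when $\mu(h)=0$, is a finite linear combination of the values $\mu(hy)$, so it is continuous.
By (i), it decreases to zero on $K_{|h|}$ as $n\to\infty$.
Dini's theorem gives $n(m)\ge m$ for which it is at most $2^{-m}(2|\X|)^{-|h|}$ on all of $K_{|h|}$.
Let $\tau_h$ be the first time at which, for some $m$, the trial has lasted $n(m)$ steps and its record lies in $U_{m,n(m)}$.

Up to a $Q$-null set, $\{\tau_h=\infty\}\subseteq U^c$, which proves (b).
Each $\mu\in\N$ lies in $K_{|h|}$ for all but finitely many $h$.
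For those $h$, the summand in (c) is at most $(2|\X|)^{-|h|}$, and these bounds have sum at most $2$.
\end{proof}

The proofs for POMDPs use a standard fact from linear algebra.
For $d\times d$ matrices, the subspaces $\{z:zM_y\one=0\text{ for all }|y|\le n\}$ decrease in $n$ and are constant once two consecutive ones agree.
Hence
\begin{equation}\label{eq:linear}
zM_y\one=0\text{ for all }|y|\le d\quad\Longrightarrow\quad zM_y\one=0\text{ for all }y .
\end{equation}
Below, $C$ denotes constants that depend on the true model and may change from line to line, and $p_{\min}$ is its least positive matrix entry.

\begin{lemma}[Forgetting Under Exploration]\label{lem:forget}
We have $J(yx)\le CJ(y)$ for all $y\in\X^*$ and $x\in\X$.
Moreover, there is $L_0$ such that for every $\eta\in(0,1)$ and every policy $\sigma$ whose action probabilities are all at least $\eta/|\A|$,
\[
\sum_{y\in\X^n}\sigma(y)\sqrt{J(y)}\le C\,(1-\eta^{L_0}/2)^{\lfloor n/L_0\rfloor}.
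\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:uniform}
\sum_{y\in\X^n}|\A|^{-n}\sqrt{J(y)}\to0 .
\end{equation}
Let $d:=|S|$, and let $A_n(b,b'):=\sum_{y\in\X^n}|\A|^{-n}\sqrt{b[y]b'[y]}$.
By Cauchy--Schwarz, $A_n$ is nonincreasing in $n$ and lies in $[0,1]$.
By~\eqref{eq:linear}, $A_d(b,b')=1$ implies $\|b-b'\|=0$.
So for each $\eps>0$, compactness gives $C_\eps$ with $\|b-b'\|^{1/2}\le\eps+C_\eps(1-A_d(b,b'))$ for all beliefs.
It follows that
\[
\sum_{y\in\X^n}|\A|^{-n}\sqrt{s[y]s'[y]\,\|s\cdot y-s'\cdot y\|}\le\eps+C_\eps\big(A_n(s,s')-A_{n+d}(s,s')\big).
\]
The last difference tends to zero. Summing over $s,s'$ proves~\eqref{eq:uniform}.

Let $\mathcal W$ be the quotient of $\mathbb R^S$ by $\{z:\|z\|=0\}$.
This kernel is invariant under every $M_x$, so the matrices act on $\mathcal W$ and on its exterior square, by $(z\wedge z')M_y:=zM_y\wedge z'M_y$.
Fix a norm $|\cdot|$ on the exterior square.
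For beliefs we have $b\wedge b'=b\wedge(b'-b)$, and the linear map $z\wedge z'\mapsto(z\one)z'-(z'\one)z$ sends $b\wedge b'$ to $b'-b$.
Thus $|b\wedge b'|$ and $\|b-b'\|$ are within constant factors of each other.
So $J(y)$ is within constant factors of $\max_{s,s'}|(s\wedge s')M_y|$.
Since the $s\wedge s'$ span the exterior square, $J(y)$ is also within constant factors of the operator norm of $M_y$ there.
This proves the first claim.

Define
\[
\Phi(\omega):=\sup_{\sigma,Y}\sum_{y\in Y}\sigma(y)\,|\omega M_y|^{1/2},
\]
where $\sigma$ ranges over all policies and $Y$ over finite prefix-free sets of words.
We have $\sqrt{J(y)}\le\sqrt2\sum_ss[y]$ and $\sum_{y\in Y}\sigma(y)s[y]\le1$.
Therefore $|\omega|^{1/2}\le\Phi(\omega)\le C|\omega|^{1/2}$.
Concatenating policies and prefix-free sets shows that, for every $\sigma$ and $n$,
\begin{equation}\label{eq:nonexpansive}
\sum_{y\in\X^n}\sigma(y)\Phi(\omega M_y)\le\Phi(\omega).
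\end{equation}
Also $\Phi(\omega M_y)\le C\sqrt{J(y)}\,\Phi(\omega)$.
By~\eqref{eq:uniform} there is $L_0$ such that, for the uniform policy and $n=L_0$, the left side of~\eqref{eq:nonexpansive} is at most $\Phi(\omega)/2$.

A policy as in the lemma can be implemented with independent coins that prescribe a uniform action with probability $\eta$.
Over $L_0$ steps it is thus a mixture of the uniform policy, with weight $\eta^{L_0}$, and some other policy.
Each block of $L_0$ steps therefore improves~\eqref{eq:nonexpansive} by the factor $1-\eta^{L_0}/2$.
Iterate, and sum over $\omega=s\wedge s'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
Let $\bar b$ be the empirical distribution of $(S_i)_{i\in I_t}$, and let $s:=S_{t-n_t}$.
Let $G_t$ be the event that all of the following hold.
\begin{enumerate}[(i)]
\item $S_{\lceil t/2\rceil}$ lies in a closed class $S'$, and $\bar b(s')\ge1/n_t$ for all $s'\in S'$.
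\item $|\hat p_t(y)-\bar b[y]|\le t^{-1/3}$ for all $|y|\le\ell_t$.
\item $s[v_t]>0$, $J(v_t)\le t^{-4}s[v_t]^2$, and $b_{t-n_t}(s)\ge t^{-2}$.
\end{enumerate}

\emph{Probability of $G_t$.}
All bounds in this part are uniform over the conditioning history $h$.
Let $\mathcal G_i$ be generated by $h_i$ and $S_1,\dots,S_i$.
Before time $t$, any state reachable from $S_i$ is visited among $S_i,\dots,S_{i+|S|-1}$ with probability at least $q:=(p_{\min}\eta_t/|\A|)^{|S|}$, given $\mathcal G_i$.
Here $q=t^{-o(1)}$ and $qn_t\to\infty$.
Cut $(t/4,t/2]$ and $I_t$ into blocks of length $|S|$.
The first group of blocks misses the closed classes with probability at most $\exp(-t^{1-o(1)})$.
Azuma's inequality for the second group gives the same bound for the rest of (i).

For (ii), note that $\EE[\chi_i(y)\mid\mathcal G_i]=S_i[y]$, that $\chi_i(y)$ is $\mathcal G_{i+\ell_t}$-measurable, and that $\chi_i(y)\le(|\A|/\eta_t)^{\ell_t}=t^{o(1)}$.
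Apply Azuma's inequality to each residue class of $i$ modulo $\ell_t$, and take a union bound over the classes and the $t^{o(1)}$ words.
Then (ii) fails with probability at most $\exp(-t^{1/3-o(1)})$.

For (iii), $s[v_t]>0$ holds almost surely, and Lemma~\ref{lem:forget} gives
\[
\EE\big[\sqrt{J(v_t)}/s[v_t]\;\big|\;\mathcal G_{t-n_t}\big]\le C(1-\eta_t^{L_0}/2)^{\lfloor n_t/L_0\rfloor}=O(t^{-4}).
\]
By Markov's inequality, the bound on $J$ fails with probability $O(t^{-2})$.
Finally, $b_{t-n_t}$ is the law of $s$ given $h_{t-n_t}$, so $b_{t-n_t}(s)<t^{-2}$ has probability at most $|S|t^{-2}$.

\emph{Consequences of $G_t$.}
For large $t$ we have $t-n_t\ge\lceil t/2\rceil$, so $s\in S'$.
Part (b) follows from (iii) and~\eqref{eq:sync}.
Since $\bar b(s)\ge1/n_t\ge t^{-2}$, the same inequality yields
\begin{equation}\label{eq:window}
\|\bar b\cdot v_t-b_t\|\le2t^{-2}.
\end{equation}

Let the true model lie in $\Theta_k$.
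Its restriction to $S'$ with initial vector $\bar b$, which we call the \emph{reference model}, lies in $\Theta_k$ and fits.
So the chosen model also lies in $\Theta_k$.
Once $\ell_t\ge2k$, the two models agree within $2t^{-1/3}$ on all words of length at most $2k$.

We use the \L{}ojasiewicz inequality~\cite[Cor.~2.6.7]{BCR98}: if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set and $F_1^{-1}(0)\subseteq F_2^{-1}(0)$, then $|F_2|\le C|F_1|^c$ for some $C,c>0$.
Apply it to the set of pairs of models in $\Theta_k$, separately for each of the finitely many pairs of state counts.
Let $F_1$ be the largest discrepancy of the pair on words of length at most $2k$.
Let $F_2$ be the distance to the zero set of $F_1$.
This set is nonempty, since both models may always emit the same percept.
By~\eqref{eq:linear} applied to the direct sum, a pair in the zero set agrees on \emph{all} words.

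Hence, for some $c>0$ and all large $t$, our two models are entrywise within $t^{-c}$ of two models in $\Theta_k$ that agree on all words.
Matrix entries lie in $\{0\}\cup[1/k,1]$, so this perturbation preserves zero entries and changes the others by factors $1+O(t^{-c})$.
It changes initial entries by factors $1+O(n_tt^{-c})$.
The probability of a word $y$ is a sum of nonnegative products of one initial entry and $|y|$ matrix entries.
Thus the chosen model and the reference model agree up to a factor $1+O(n_tt^{-c})$ on every word of length at most $2n_t$.

In particular, both give $v_t$ positive probability.
After conditioning on $v_t$, they agree up to a factor $1+O(n_tt^{-c})$ on every continuation of length $n_t$.
With~\eqref{eq:window}, the distance in (a) is $O(n_tt^{-c})+2t^{-2}$, which is at most $\eta_t$ for large $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recovery}]
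It suffices to prove the claim with $5\eps$ in place of $\eps$.
For a cyclic class $D$, let $Q_D$ be the set of Euclidean limits of sequences $s_i\cdot v_i$ supported on $D$, where $(s_i,v_i)$ is $\delta_i$-synchronizing and $\delta_i\to0$.
Empty sets $Q_D$ are ignored below.
By compactness there is $\delta>0$ such that, for every $\delta$-synchronizing pair, $s\cdot v$ is within $\eps$ of $Q_D$ in $\|\cdot\|$, where $D$ supports $s\cdot v$.

These sets are closed under updating: if $q\in Q_D$, $x\in\X$, and $q[x]>0$, then $q\cdot x\in Q_{D+1}$.
Indeed, $J(v_ix)\le CJ(v_i)$ and $s_i[v_ix]/s_i[v_i]\to q[x]>0$.
So the pairs $(s_i,v_ix)$ are $O(\delta_i)$-synchronizing for large $i$, and $s_i\cdot v_ix\to q\cdot x$.

Fix $f$ and drop it from the notation. Dynamic programming gives
\[
\phi_{n+m}(b)=\sup_\sigma\sum_{y\in\X^m}\sigma(y)\,b[y]\,\phi_n(b\cdot y).
\]
In particular, $\phi_{L+n}(q)\le\sup_{Q_{D+n}}\phi_L$ for $q\in Q_D$.
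Let $o_n:=\max_D(\sup_{Q_D}\phi_n-\inf_{Q_D}\phi_n)$.
By the Lipschitz property it remains to find $L$, independent of $f$, with $o_L\le3\eps$.

Choose $N\ge1$ such that any two states in a common cyclic class are joined by a path of length exactly $N$.
Any large common multiple of the periods will do.
Put $\kappa:=p_{\min}^N/|S|$.
Cover each $Q_D$ by finitely many $\eps$-balls whose centers $s\cdot v$ are supported on $D$ and come from $\eps\kappa$-synchronizing pairs.
Over all these pairs, let
\[
m:=N+\max|v|,\qquad p:=\kappa\min s[v]>0 .
\]

We claim that from any $q\in Q_D$, and for any target $q^*\in Q_{D+m}$, some policy brings the belief within $2\eps$ of $q^*$ after exactly $m$ steps with probability at least $p$.
Let $s\cdot v$ be the center of a ball in the cover of $Q_{D+m}$ that contains $q^*$.
First act arbitrarily for $m-N-|v|$ steps.
The resulting belief $b$ is supported on the cyclic class of $s$ and gives some state mass at least $1/|S|$.
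A path from that state to $s$ yields a word $y$ of length $N$ with $(bM_y)(s)\ge\kappa$.
Now play the actions of $yv$.
Its percepts occur with probability at least $\kappa\,s[v]\ge p$.
In that case $(b\cdot y)(s)\ge\kappa$, so by~\eqref{eq:sync} the final belief is within $\eps$ of $s\cdot v$.
This proves the claim.

Whatever the percepts, the final belief lies in $Q_{D+m}$.
Let $\underline\phi$ and $\overline\phi$ be the infimum and supremum of $\phi_n$ on this set.
Taking $q^*$ nearly optimal, we obtain
\[
\underline\phi+p\,(\overline\phi-\underline\phi-2\eps)\le\phi_{n+m}(q)\le\overline\phi\qquad\text{for all }q\in Q_D .
\]
Thus $o_{n+m}\le(1-p)o_n+2p\eps$, and so $o_{jm}\le(1-p)^j+2\eps$.
Take $L:=jm$ with $j\ge1$ and $(1-p)^j\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Enumerate $\M$ as $\nu_1,\nu_2,\dots$.
At time $t$, forecaster $0$ announces the forecast of Section~\ref{sec:pomdp}.
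Forecaster $i\ge1$ announces $\nu_i(\cdot\mid h_t)$, or an arbitrary environment if $\nu_i(h_t)=0$.
Write $F_{i,t}(y)$ for the announced probability of the word $y$.

\emph{Exploration.}
Enumerate as $k=1,2,\dots$ all \emph{tests} $(i,i',y,\eps)$ with $y$ nonempty and $1/\eps$ a positive integer.
A test is \emph{triggered} at time $t$ if $F_{i,t}(y)-F_{i',t}(y)>\eps$.
When test $k$ is triggered for the $n$-th time, it requests the exploration rate $\eta_n/k$ for the times $t,\dots,t+|y|-1$.
The agent acts uniformly at random with probability equal to the supremum of $\eta_t$ and all current requests, so its policy is exploring.
This probability tends to zero along every history, because the requests of each fixed test tend to zero and those of test $k$ are at most $1/k$.

Let $\mu\in\M\cup\Pom$.
There are a forecaster $i^*$ and an almost surely finite time $T$ such that
\begin{equation}\label{eq:correct}
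|F_{i^*,t}(y)-\mu(y\mid h_t)|\le\eta_t\qquad\text{for all }t\ge T\text{ and }|y|\le n_t .
\end{equation}
This is trivial for $\mu\in\M$.
For $\mu\in\Pom$ it follows from Lemma~\ref{lem:forecast} and the Borel--Cantelli lemma.

\emph{Choosing a forecaster.}
Consider test $k=(i,i',y,\eps)$.
At its first $n$ trigger times, the estimates $\chi_t(y)$ have conditional mean $\mu(y\mid h_t)$ and are bounded by $(|\A|k/\eta_n)^{|y|}$.
Split the triggers by their ordinal number modulo $|y|$, so that the estimates in one group use disjoint time intervals, and apply Azuma's inequality.
The probability that $n$ triggers occur and the average of $\chi_t(y)-\mu(y\mid h_t)$ over them exceeds $\eps/8$ in absolute value is at most $\exp(-n^{1-o(1)})$.
This bound depends on $k$ but not on $\mu$.
Choose $N_k\ge16k/\eps$ such that the bounds for $n\ge N_k$ sum to at most $2^{-k}$ and
\begin{equation}\label{eq:threshold}
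\frac1n\sum_{j\le n}\big(\eta_j+1\{n_j<|y|\}\big)\le\frac\eps{16}\qquad\text{for all }n\ge N_k .
\end{equation}

For each $n\ge N_k$, once the first $n$ estimates are available, compare their average with the average announcements of $i$ and of $i'$ at the same times.
Each of the two that is off by more than $\eps/4$ receives a \emph{strike}.
At least one of them does, since their averages differ by more than $\eps$.
Only finitely many strikes are issued by any given time, because $N_k\ge k$.
The \emph{leader} is the least $i$ that minimizes $i$ plus its number of strikes.
When it does not explore, the agent takes an action that is optimal for the leader's announcement and the discount function $\gamma$.

\emph{Convergence.}
By the Borel--Cantelli lemma, the average estimation error is at most $\eps/8$ for all but finitely many pairs $(k,n)$ with $n\ge N_k$.
The $j$-th trigger occurs no earlier than time $j$, so by~\eqref{eq:correct} and~\eqref{eq:threshold} the average error of $i^*$ is at most $T/n+\eps/16$.
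Since $N_k\ge16k/\eps$, we have $T/n\le\eps/16$ for all but finitely many pairs.
Hence $i^*$ almost surely receives finitely many strikes.

Then only finitely many forecasters can ever lead.
Strike counts are nondecreasing integers, so the leader is eventually a fixed $i$ with finitely many strikes.
Each test between $i$ and $i^*$ is therefore triggered only finitely often.
With~\eqref{eq:correct}, this gives $F_{i,t}(y)-\mu(y\mid h_t)\to0$ for every $y$.

Since the horizon is bounded and $\X$ is finite, the difference between the leader's optimal action values and the true ones tends to zero.
Let $z_t$ be the loss of value from taking one action according to our policy $\pi$ at $h_t$ and acting optimally afterwards.
The exploration rate vanishes, so $z_t\to0$ almost surely.
Iterating the identity $\Gamma_tg^\pi_\mu(h_t)=\Gamma_tz_t+\Gamma_{t+1}\EE[g^\pi_\mu(h_{t+1})\mid h_t]$ gives, for every $H$,
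\[
g^\pi_\mu(h_t)\le\EE\Big[\sum_{j=0}^{H-1}z_{t+j}\;\Big|\;h_t\Big]+\sup_u\frac{\Gamma_{u+H}}{\Gamma_u}.
\]
The first term tends to zero almost surely by Hunt's lemma, and the second tends to zero as $H\to\infty$.
\end{proof}

\end{document}
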